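# A superpolynomial gain from delayed communication in the parallel MAdaSub algorithm for Bayesian variable selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** The parallel Metropolized Adaptive Subspace (MAdaSub) algorithm runs $K$ adaptive independence samplers, which pool their inclusion counts after every $T$ iterations. We ask whether it is best to pool as often as possible when communication is free, and show that it is not. Suppose that $s$ of the $p$ covariates carry strong signals of comparable size. A serial chain then needs $p\exp(\pi\sqrt{s/3}+O(\log s))$ iterations to reach a model containing all of them. Up to a factor polynomial in $K$, so do $K$ chains that communicate after every iteration. If polynomially many chains communicate only after every $\lceil p/s\rceil$ iterations, the time drops to $\exp(s^{1/3+o(1)})$. No choice of $T$ improves the exponent $1/3$, for any posterior distribution.

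## 1 Introduction

Adaptive Markov chain Monte Carlo (MCMC) methods learn their proposal distribution from their own output. When several processors are available, it is common to let parallel chains learn together (Craiu et al., 2009; Griffin et al., 2021; Schär et al., 2024). Experiments indicate that this shortens the burn-in. The accompanying theory is mostly about ergodicity and does not say how often the chains should communicate.

The question takes a particularly clean form for the MAdaSub algorithm of Staerk et al. (2024). MAdaSub is an independence sampler for Bayesian variable selection. It proposes each covariate with a probability given by a running estimate of its posterior inclusion probability. In the parallel version, the chains add up their counts after each round of $T$ iterations. Staerk et al. prove ergodicity for every $T$ and leave quantitative bounds open. They present the choice of $T$ as a compromise: short rounds make better use of the information, while long rounds save communication time. On this view, $T=1$ would be best if communication were free.

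In this work we show that short rounds can be slower by more than any power of $p$, even when only iterations are counted. Chains that share everything immediately behave like one chain and collect the signals one at a time. We determine the resulting burn-in up to a polynomial factor. Chains that are kept apart for about $p/s$ iterations find different signals, and after pooling they learn all signals simultaneously. We prove that this lowers the logarithm of the burn-in from order $s^{1/2}$ to $s^{1/3+o(1)}$, which is optimal.

Section 2 describes the algorithm and the class of posteriors. Section 3 states the results and relates them to earlier work, and Section 4 discusses their scope. The proofs are given in Appendices A–C.

## 2 The setting

Models are subsets of $\{1,\dots,p\}$, with posterior probabilities $\pi(S\mid\mathcal D)$. The letter $\pi$ on its own denotes the number $3.14\ldots$ We use the tuning recommended by Staerk et al. (2024): $r_j^{(0)}=q/p$ for a fixed $q\ge1$, $L_j=p$ and $\epsilon=1/p$. The chains $k=1,\dots,K$ start from $S^{(k,0)}=\emptyset$.

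Let $t^\circ=T\lfloor t/T\rfloor$ be the time of the last exchange. We allow $T=\infty$, in which case $t^\circ=0$ and the chains are independent serial chains. After $t$ iterations, chain $k$ holds the probabilities

$$
r_j^{(k,t)}=\frac{q+\sum_{l=1}^K\sum_{i\le t^\circ}\mathbb 1_{S^{(l,i)}}(j)+\sum_{t^\circ<i\le t}\mathbb 1_{S^{(k,i)}}(j)}{p+Kt^\circ+t-t^\circ}. \tag{1}
$$

It truncates them to $[1/p,1-1/p]$ and draws $V=V^{(k,t+1)}$ from the corresponding independent Bernoulli distribution $Q$. It then moves from $S=S^{(k,t)}$ to $V$ with probability

$$
\min\Big\{1,\frac{\pi(V\mid\mathcal D)\,Q(S)}{\pi(S\mid\mathcal D)\,Q(V)}\Big\}.
$$

The elements of $S_0=\{1,\dots,s\}$ are called *signals*. Fix an integer $\kappa\ge2$. The signals have strengths $b_j\in[1,\kappa]$, and the *score* of a model is $b(S)=\sum_{j\in S\cap S_0}b_j$. We use two conditions, with a tolerance $0<\Delta\le s^{-9}$.

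* **(A) Strong signals.** All models of size at most $s^2$ have positive posterior probability. If two such models satisfy $b(V)\ge b(S)+\Delta$, then $\pi(V\mid\mathcal D)\ge p^{3s^2}\pi(S\mid\mathcal D)$.
* **(B) No ties among small sets.** The scores of distinct subsets of $S_0$ with at most $\kappa$ elements differ by at least $\Delta$.

Nothing is assumed about how the posterior ranks models with equal scores. Constants $c,C,C_0$ and the $O$-notation depend only on $\kappa$ and $q$, and $c,C$ may change from line to line. All limits are taken as $s\to\infty$ with

$$
(sK)^{C_0}\le p\le\exp(s^{1/3}), \tag{2}
$$

where $C_0$ is sufficiently large. Thus $s$ ranges from $(\log p)^3$ to a small power of $p$. "With high probability" means with probability tending to one.

**Remark 2.1.** The conditions hold in an ordinary regression problem with $p\gg n$. Let the entries of the design matrix and the errors be independent standard normal. Let $\beta_j^2=b_j$ for $j\in S_0$ and $\beta_j=0$ otherwise. Use the $g$-prior with $g=n$, and the Bernoulli model prior with $\omega=q/p$ restricted to $|S|\le s^2$. If $n\ge s^5/\Delta^2$, then (A) holds with high probability (Lemma A.3). If the $b_j$ are independent and uniform on $[1,\kappa]$, a union bound shows that (B) holds with high probability for $\Delta=s^{-2\kappa-5}$. So a sample size polynomial in $s$ suffices.

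We measure the burn-in by the *covering times*

$$
\tau_k=\min\{t:\ S^{(k,t)}\supseteq S_0\}.
$$

Under (A), and with a prior restricted to $|S|\le s^2$, the models not containing $S_0$ have total posterior probability at most $2p^{-2s^2}$. Before time $\tau_k$, chain $k$ has therefore visited only a region of negligible posterior mass.

## 3 Burn-in of the MAdaSub algorithm

### 3.1 Serial version and frequent communication

**Theorem 1.** *Assume (A), (B) and (2), and let $T=\infty$ or $T\le p/(sK)^{C_0}$. With high probability, simultaneously for all $k$,*

$$
\tau_k=p\,\exp\Big(\pi\sqrt{s/3}+O(\log(sK))\Big).
$$

The case $K=1$ is the serial algorithm. The leading term does not depend on the strengths $b_j$.

The proof is in Appendix B, and the following heuristic explains the constant. To gain a new signal, a chain must propose it together with nearly all the signals it already has. A signal found at logarithmic time $y_i$ is proposed at logarithmic time $y$ with probability about $1-e^{y_i-y}$. If recent discoveries are spaced $h$ apart, the old signals are all proposed with probability about

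$$
\prod_{i\ge1}(1-e^{-ih})\approx e^{-\pi^2/(6h)}.
$$

At time $pe^u$ there have been roughly $e^u$ opportunities, so $h\approx\pi^2/(6u)$. Summing these spacings over $s$ discoveries gives $u^2\approx\pi^2s/3$.

**Corollary 2.** *In the situation of Theorem 1, let the prior be restricted to $|S|\le s^2$. Then the total variation distance between the law of $S^{(k,t)}$ and the posterior tends to one, uniformly over $t\le p\,(sK)^{-C}e^{\pi\sqrt{s/3}}$.*

This follows from Theorem 1 and the bound on the posterior mass at the end of Section 2.

### 3.2 Delayed communication

**Theorem 3.** *Assume (A) and (2), and let $K\ge s^{24}$ and $T=\lceil p/s\rceil$. With high probability,*

$$
\max_k\tau_k\le\exp\big(3s^{1/3}\log^4s\big).
$$

In a first round of this length, a typical chain finds a bounded number of signals, and different chains find different ones. Pooling then raises the proposal probability of every signal from order $1/p$ to order $1/s$. Appendix C shows that the quantity $\sum_{j\le s}\log(1/r_j)$ eventually contracts geometrically on a logarithmic time scale.

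The exponent $1/3$ is optimal, as the next result shows. It is proved in Appendix A.

**Theorem 4.** *For every posterior, every $T$ and every $K\le\exp(s^{1/3})$, with high probability $\min_k\tau_k\ge\exp(cs^{1/3})$.*

Since $\log p\le s^{1/3}$, the three theorems combine as follows.

**Corollary 5.** *Assume (A), (B) and (2), and let $K\ge s^{24}$. With high probability, for all $k$,*

$$
\log\tau_k=\begin{cases}(1+o(1))\,\pi\sqrt{s/3}, & T=1,\\ s^{1/3+o(1)}, & T=\lceil p/s\rceil,\\ (1+o(1))\,\pi\sqrt{s/3}, & T=\infty.\end{cases}
$$

*For $T=\lceil p/s\rceil$, even the total work $K\max_k\tau_k$ is smaller than the covering time of one serial chain, by a factor exceeding every fixed power of $p$.*

### 3.3 Comparison to related results

Yang et al. (2016) and Zhou et al. (2022) prove rapid mixing of non-adaptive local samplers for variable selection. For adaptive samplers, Schmidler and Woodard (2011) give lower bounds caused by multimodality, and Brown and Rosenthal (2024) give subgeometric upper and lower bounds. Hird et al. (2026) bound the cost of learning a preconditioner for log-concave targets. These results do not compare communication schedules. The slowness in Theorem 1 also has a different cause: under (A), adding a missing signal always increases the posterior, and the delay comes from the memory in (1). We know of no earlier proof that the frequency of communication changes the burn-in of an adaptive MCMC algorithm superpolynomially.

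The closest precedents are in the analysis of search heuristics. Manthey et al. (2025) prove a lower bound $2^{\Omega(\sqrt n)}$ for an ant colony algorithm with decreasing evaporation rate, on a constructed shortest path instance with $n$ vertices. That bound also comes from a decreasing learning rate. Theorem 1 is two-sided, identifies the constant, and holds for generic signal strengths. Lässig and Sudholt (2013) construct an objective function on which an island model with periodic migration is exponentially faster than both isolated islands and one merged population. Corollary 5 establishes an effect of this kind for a sampler that exchanges only marginal counts, on a standard regression posterior.

Two tools in Appendix C have earlier sources. Lemma C.2(c) is a local Chernoff inequality in the sense of Devroye and Lugosi (2008) and Keller and Klein (2019); we prove the crude version that we need for biased coordinates. The function $\sum_j\log(1/r_j)$ is the usual relative entropy Lyapunov function of selection dynamics (Hofbauer and Sigmund, 1998).

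## 4 Discussion

The round length of parallel MAdaSub affects what the chains learn, and not only what they spend on communication. Early exchange removes the diversity that makes pooling useful. When $sK=p^{o(1)}$, the slow range of Theorem 1 extends to $T=p^{1-o(1)}$, and the fast choice in Theorem 3 is also $p^{1-o(1)}$. The change therefore occurs roughly at the time a single chain needs to find its first signal.

The results have three limitations. First, the upper bounds concern the covering time. They do not address the later equilibration among supersets of $S_0$, about which (A) says nothing. Second, the polynomial requirements on $n$, $p$ and $K$ are large and have not been optimized. The theorems make no prediction at the sizes simulated by Staerk et al. (2024). Their Table G.4, where shorter rounds raise acceptance rates, uses only round lengths above $p/s$. Third, we have not determined the covering time for every $T$, nor the least number of chains that attains the exponent $1/3$.

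## A Model sizes and acceptance probabilities

**Lemma A.1.** *Let the posterior, $K$ and $T$ be arbitrary. Let $t,\lambda\ge1$ and $\Lambda=\lambda+\log(Kt)$. With probability at least $1-e^{-\lambda}$, all proposals in the first $t$ iterations have size at most $C\Lambda(1+\log t)^2$.*

*Proof.* By Chernoff's bound, a sum of independent Bernoulli variables with mean at most $\mu$ exceeds $(\sqrt\mu+\sqrt\Lambda)^2$ with probability at most $e^{-\Lambda}$. Define $z_0=q$ and

$$
m_i=\big(\sqrt{z_{i-1}+1}+\sqrt\Lambda\big)^2,\qquad z_i=\frac{pq+K\sum_{l\le i}m_l}{p+Ki}.
$$

Both sequences increase. Suppose that the proposals of each iteration $l\le i$ have size at most $m_l$. Then so do the states. By (1), $\sum_jr_j^{(k,i)}$ is at most the average of $q,m_1,\dots,m_i$ with weights $p,K,\dots,K,1,\dots,1$. Raising the last weights to $K$ increases this average, so it is at most $z_i$. Truncation adds at most $1$. By induction and a union bound, with probability at least $1-e^{-\lambda}$ the proposals of every iteration $i\le t$ have size at most $m_i$.

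Put $z_i'=z_i+1+\Lambda$. Then

$$
z_i'-z_{i-1}'\le\frac{m_i-z_{i-1}}{i}\le\frac{4\sqrt{\Lambda z'_{i-1}}}{i},
$$

so $\sqrt{z_i'}\le\sqrt{z_{i-1}'}+2\sqrt\Lambda/i$. Summing over $i$ gives the bound. ∎

*Proof of Theorem 4.* Take $\lambda=s^{1/3}$ and $t=\lceil\exp(cs^{1/3})\rceil$ in Lemma A.1. For small $c$, the size bound is less than $s$. ∎

The *idealized algorithm* is obtained from MAdaSub by always accepting when $b(V)\ge b(S)+\Delta$ and always rejecting when $b(V)\le b(S)-\Delta$. Put $t_{\max}=e^{2\sqrt s}$.

**Lemma A.2.** *Under (A) and (2), the two algorithms can be coupled so that they agree up to time $t_{\max}$ with high probability.*

*Proof.* By Lemma A.1 with $\lambda=\sqrt s$, with high probability all models up to time $t_{\max}$ have size $O(s^{3/2})\le s^2$. For such models, $Q(S)/Q(V)\in[p^{-2s^2},p^{2s^2}]$. So MAdaSub accepts a score increase of at least $\Delta$ with probability one, and a decrease of at least $\Delta$ with probability at most $p^{-s^2}$. Finally, $Kt_{\max}p^{-s^2}\to0$. ∎

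The times in Theorems 1 and 3 are below $t_{\max}$, because $\pi/\sqrt3<2$. **Appendices B and C therefore treat the idealized algorithm.**

**Lemma A.3.** *In Remark 2.1, condition (A) holds with high probability if $n\ge s^5/\Delta^2$.*

*Proof.* For $|S|\le s^2$,

$$
\pi(S\mid\mathcal D)\propto\Big(\frac{\omega}{(1-\omega)\sqrt{1+n}}\Big)^{|S|}\big(\mathrm{RSS}_S+\mathrm{RSS}_\emptyset/n\big)^{-(n-1)/2}.
$$

Here $\mathrm{RSS}_S\sim\sigma_S^2\chi^2_{n-1-|S|}$, where $\sigma_S^2=1+b(S_0)-b(S)\le2\kappa s$. Chi-square tail bounds and a union bound over at most $2p^{s^2}$ models give, with high probability and uniformly in $S$,

$$
\log\pi(S\mid\mathcal D)=\text{const}-\tfrac{n-1}2\log\sigma_S^2+O\big(s\sqrt{n\log p}+s^2\log(np)\big).
$$

A score increase of $\Delta$ raises the main term by at least $cn\Delta/s\ge cs^{3/2}\sqrt n$. This dominates both the error term and $3s^2\log p$. ∎

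## B Burn-in of serial and frequently communicating chains

Let $N\ge sK$, $p\ge N^{C_0}$ and $T\le p/N^{C_0}$. We show that, with probability at least $1-2/N$,

$$
\tau_k=p\exp\big(\pi\sqrt{s/3}+O(\log N)\big)\quad\text{for all }k. \tag{3}
$$

For finite $T$, Theorem 1 is the case $N=sK$. For $T=\infty$, apply (3) to each chain separately with this same $N$ and take a union bound. This is possible because (1) does not depend on $T$ when there is one chain.

**Notation B.1.** Iteration $t$ has *clock value* $y=\log(p+Kt)$. A clock interval $dy$ thus contains $e^y\,dy$ proposals in total.

A *discovery* is the acceptance of a proposal containing a signal that no chain has held at an earlier iteration. Undiscovered signals have proposal probabilities in $[1/p,q/p]$. Let $j_d$ be the $d$-th signal discovered, let $y_d$ be the clock value of its discovery, and let $D_d=\{j_1,\dots,j_d\}$. Put $y_d=-\infty$ for $d\le0$, and

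$$
\varphi_i(y)=1-e^{y_i-y},\qquad f_d(y)=\frac{e^y}{p}\prod_{i=1}^d\varphi_i(y)\quad(y\ge y_d).
$$

For $d\le0$ the product is empty. Note that $f_d'\ge f_d$. We use the scales

$$
\eta=N^{-A},\qquad\zeta=\eta^{2\kappa+1},\qquad\xi=\zeta^2 .
$$

The constant $A$ is chosen at the end of the proof of Lemma B.2. Until then, $c$ and $C$ do not depend on it. The constant $C_0$ is large in terms of $A$. In particular $KT/p\le\xi^2$, so replacing sums over iterations by integrals costs only bounded factors.

*Stage $d$* runs from $y_d$ to $y_{d+1}$. It is *regular* if the following hold, where only (R1) is required for $d=s$.

* **(R1)** All chains contain $D_d$ by clock value $y_d+\xi$.
* **(R2)** The stage ends with one chain discovering one signal, and $y_{d+1}\ge\max(y_d+\zeta,\ y_{d-\kappa}+\eta)$.
* **(R3)** $\int_{y_d}^{y_{d+1}}f_d\le N$ and $f_d(y_{d+1})\ge\zeta^{\kappa+1}$.

**Lemma B.1.** *If stages $0,\dots,d-1$ are regular, then $f_m(y_m+\eta)\le N^C$ for $1\le m\le d$.*

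*Proof.* Put $\eta'=\eta/(\kappa+1)$, and let $i\in\{0,\dots,m-1\}$ be largest with $y_{i+1}-y_i\ge\eta'$. By (R2), $i\ge m-\kappa-1$, so $y_m-y_{i+1}\le\eta$. Put $y=y_{i+1}-\eta'/2$ and $y'=y_m+\eta$. Then $y'\le y+3\eta$.

By (R3) and monotonicity, $f_i(y)\le2N/\eta'$. By (R2), $y-y_l\ge c(i-l+1)\eta$ for $1\le l\le i$. Concavity of $1-e^{-x}$ gives $\varphi_l(y')/\varphi_l(y)\le(y'-y_l)/(y-y_l)$, and hence

$$
\frac{f_i(y')}{f_i(y)}\le e^{3\eta}\prod_{l=1}^i\Big(1+\frac{C}{i-l+1}\Big)\le s^C.
$$

It remains to note that $f_m(y')\le\eta f_{m-1}(y')\le\eta f_i(y')$. ∎

**Lemma B.2.** *Given any history in which the earlier stages are regular, stage $d$ is regular with probability at least $1-N^{-2}$.*

*Proof.* In stage $0$, each proposal contains a signal with probability at least $1/p$ and is then accepted. So $1\le f_0(y_1)\le N$ except with probability $e^{-cN}$. A multiple discovery has probability $O(Ks/p)$.

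Now let $d\ge1$. We stop at the first violation of (R1)–(R3) and bound the probability of each kind of violation.

*Possible moves.* Describe a state by the set $J\subseteq D_d$ of discovered signals that it lacks. Just before $y_d$, every chain has $J=\{j_d\}$. If $b(J)\le\kappa$ and a move to $J'$ adds no signal outside $D_d$, then acceptance requires $b(J')<b(J)+\Delta$. Hence $|J'|\le\kappa$, and (B) gives $J'=J$ or $b(J')<b(J)$. This has three consequences during the stage.

1. The chain that discovered $j_d$ keeps it, because its $J$ satisfies $b(J)<b_{j_d}$.
2. A chain that proposes a superset of $D_d$ contains $D_d$ from then on.
3. A discovery of $m$ new signals lacks at most $\kappa(m+1)$ elements of $D_d$. If the chain already contains $D_d$, it lacks at most $\kappa m$.

*Proposal probabilities.* The signal $j_i$ is in no state before $y_i$. After $y_i$ it is in every state, outside the intervals $[y_l,y_l+\xi]$. By (1), its proposal probability in any chain is $\varphi_i(y)+O(s\xi)$. Products of such probabilities are therefore within a factor $2$ of the corresponding products of the $\varphi_i$, provided each $\varphi_i\ge\zeta/2$. We also use the following union bound: a proposal lacks at most $l$ elements of $D_d$ with probability at most $s^l$ times the product of the $d-l$ largest proposal probabilities in $D_d$.

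*No discovery before $y_d+\zeta$.* On this interval, bound $\varphi_i(y)$ by $\varphi_i(y_d+\eta)$, which is at least $\eta/2$. By consequence 3 and Lemma B.1, a proposal is a discovery with probability at most

$$
2\sum_{m\ge1}\Big(\frac{qs}p\Big)^m\Big(\frac{2s}\eta\Big)^{\kappa(m+1)}pe^{-y_d}f_d(y_d+\eta)\le N^C\eta^{-2\kappa}e^{-y_d}.
$$

There are $O(\zeta e^{y_d})$ proposals, so the total probability is at most $N^C\eta$.

*Property (R1).* On $[y_d+\xi/2,y_d+\xi]$, consequence 1 shows that every chain proposes $j_d$ with probability at least $\xi/(4K)$. By (R2) and (R3) for stage $d-1$, it proposes all of $D_{d-1}$ with probability at least $\frac12pe^{-y_d}\zeta^{\kappa+1}$. Each chain makes at least $\xi e^{y_d}/(3K)$ proposals in this interval. So (R1) fails with probability at most

$$
K\exp\big(-cp\,\xi^2\zeta^{\kappa+1}/K^2\big)\le e^{-N}.
$$

*After $y_d+\zeta$.* Let $d<s$. All chains now contain $D_d$. A proposal contains $D_d$ and a given undiscovered signal with probability at least $\frac12e^{-y}f_d(y)$, and it is then accepted. Lemma B.1 gives $\int_{y_d}^{y_d+\zeta}f_d\le1$. So the integral bound in (R3) fails with probability at most $e^{-cN}$.

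By consequence 3, a proposal discovers exactly one signal with probability at most

$$
N^Ce^{-y}f_{d-\kappa}(y)\le N^C\zeta^{-\kappa}e^{-y}f_d(y). \tag{4}
$$

It discovers two or more with probability at most

$$
2\sum_{m\ge2}\Big(\frac{qs}p\Big)^m\Big(\frac{2s}\zeta\Big)^{\kappa m}pe^{-y}f_d(y)\le p^{-1/2}e^{-y}f_d(y).
$$

The same bound holds for a discovery of one signal accompanied by a discovery in another chain, since this multiplies (4) by at most $Kqs/p$. While $\int f_d\le N$, these multiple discoveries have total probability $O(Np^{-1/2})$.

By the first bound in (4) and Lemma B.1, a discovery before $y_{d-\kappa}+\eta$ has probability at most $N^C\eta$. By the second bound and $f_d'\ge f_d$, a discovery while $f_d<\zeta^{\kappa+1}$ has probability at most $N^C\zeta$.

For sufficiently large $A$, and then $C_0$, these probabilities sum to at most $N^{-2}$. ∎

**Lemma B.3.** *Let $z_i=\pi\sqrt{i/3}$. For all $m\ge1$,*

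$$
1\le e^{z_m}\prod_{i=1}^{m-1}(1-e^{z_i-z_m})\le(2m)^C.
$$

*Proof.* Put $\alpha=\pi/\sqrt3$ and $\psi(x)=-\log(1-e^{-\alpha x})$. The function $\psi$ decreases, and $\int_0^\infty\psi=\pi^2/(6\alpha)=\alpha/2$. Let $\Sigma=\sum_{i=1}^{m-1}\psi(\sqrt m-\sqrt i)$. Since $\sqrt m-\sqrt i\ge(m-i)/(2\sqrt m)$, we have $\Sigma\le2\sqrt m\int_0^\infty\psi=z_m$.

In the other direction, put $x_0=\sqrt m-\sqrt{m-1}\le m^{-1/2}$. Then

$$
\Sigma\ge\int_0^{m-1}\psi(\sqrt m-\sqrt u)\,du\ge\int_{x_0}^\infty2(\sqrt m-x)\psi(x)\,dx\ge z_m-C\log(2m).\qquad∎
$$

*Proof of Theorem 1.* By Lemma B.2, all stages are regular with probability at least $1-2/N$. For $1\le d<s$, the function $f_d$ then varies by a bounded factor on $[y_{d+1}-\zeta/(2s),y_{d+1}]$. So (R3) gives a constant $C_1$ with

$$
N^{-C_1}\le f_d(y_{d+1})\le N^{C_1},\qquad0\le d<s. \tag{5}
$$

Put $E=C_1\log N+C\log(2s)$, with $C$ from Lemma B.3. We claim that $|y_d-\log p-z_d|\le E$ for $1\le d\le s$. Suppose that this holds up to index $d\ge0$.

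If $y_{d+1}>\log p+z_{d+1}+E$, then $y_{d+1}-y_i\ge z_{d+1}-z_i$ for $1\le i\le d$. Lemma B.3 gives $f_d(y_{d+1})>e^E$, contrary to (5). If $y_{d+1}<\log p+z_{d+1}-E$, the inequalities reverse and $f_d(y_{d+1})<e^{-E}(2s)^C$, again contrary to (5). This proves the claim.

By (R1), $\log(p+K\tau_k)\in[y_s,y_s+\xi]$. By (R2), $y_s\ge\log p+\zeta$. So $K\tau_k$ lies between $\zeta e^{y_s}/2$ and $2e^{y_s}$, which proves (3). ∎

## C Burn-in with delayed communication

Throughout, $K\ge s^{24}$ and $T=\lceil p/s\rceil$. We first treat the initial two rounds and prove two lemmas about independent random sets. We then transfer these lemmas to the interacting chains.

**Notation C.1.** All vectors are indexed by the signals, and sets are identified with their indicator vectors. Put $B=b(S_0)$ and

$$
\hat x_j(t)=\frac1K\sum_k\mathbb 1_{S^{(k,t)}}(j),\qquad\bar r_j(t)=\frac{q+K\sum_{i\le t}\hat x_j(i)}{p+Kt},\qquad H(x)=\sum_{j\le s}\log\frac1{x_j}.
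$$

At multiples of $T$, the vector $\bar r(t)$ agrees with (1). The function $H$ is convex and decreasing. We generate the proposals from independent uniform variables $Z_{kij}$, by including $j$ in $V^{(k,i)}$ when $Z_{kij}$ is at most its proposal probability.

**Lemma C.1.** *There is a constant $c_0\in(0,1/4]$ such that, with high probability:*

1. *$\bar r_j(T)\ge4c_0/s$ for all $j\le s$;*
2. *all scores in round one are at most $\sqrt s$;*
3. *in round two, every chain $k$ makes a proposal of score at least $b(S^{(k,T)})+1$.*

*Proof.* Fix $k$ and $j$. With probability at least $c/s$, we have $Z_{kij}\le1/p$ for some $i\le T/2$, while $Z_{kij'}>q/p$ for all $i\le T$ and all other signals $j'$. Chain $k$ then holds $j$ for at least half of round one. These events are independent over $k$, and $KT\ge p$. Hoeffding's inequality gives part 1.

Let $N=sK$, and let $m$ be least with $m!\ge N^2$. Then $m=o(\log N)$ and $(\kappa m+1)!\le N^{2\kappa+o(1)}$. A chain proposes $m$ or more distinct signals during round one with probability at most $(2q)^m/m!=o(1/K)$. So, with high probability, all scores in round one are at most $\kappa m\le\sqrt s$.

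Given part 1, all signals have proposal probability at least $c_0/s$ in round two. A proposal then contains at least $\kappa m+1$ signals with probability at least $N^{-3\kappa}$. Since $T\ge N^{3\kappa+1}$, part 3 follows. ∎

Call a vector $\rho\in[c_0/s,1]^s$ *admissible*. Let $P_\rho$ be the independent Bernoulli law of a set $W\subseteq S_0$ with marginals $\rho$, and write $F_\rho(h)=P_\rho(b(W)\ge h)$.

**Lemma C.2.** *Let $\rho$ be admissible and let $s$ be large.*

*(a) $F_\rho(\min(h+1,B))\ge s^{-3}F_\rho(h)$ for all $h$.*

*(b) $F_\rho(b\cdot\rho-1)\ge s^{-2}$.*

*(c) If $F_\rho(h)\le e^{-v}$ with $v\ge2$, then for $u\ge\kappa$,*

$$
F_\rho(h+u)\le4(s+1)\exp\big(-(u-\kappa)\sqrt{v/s}/\kappa\big)F_\rho(h).
$$

*Proof.* (a) Add to each $W\ne S_0$ its first missing signal. This map is at most $s$-to-one. It raises the score by at least $1$ and multiplies the probability by at least $c_0/s$.

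(b) The score has mean $b\cdot\rho$ and lies in $[0,\kappa s]$. So the probability is at least $1/(\kappa s+1)$.

(c) We may assume $h\le B$. Let $\Psi(\theta)=\log E_\rho e^{\theta b(W)}$. Choose $\theta>0$ such that the tilted law $P'=e^{\theta b-\Psi(\theta)}P_\rho$ satisfies $P'(b\ge h)=1/2$. Since $\Psi''\le\kappa^2s/4$, the Cauchy–Schwarz inequality gives

$$
\tfrac14\le e^{-v}e^{\Psi(2\theta)-2\Psi(\theta)}\le e^{-v+\theta^2\kappa^2s/4}.
$$

Hence $\theta\ge\sqrt{v/s}/\kappa$.

Take two independent draws from the product law $P'$, and change the first into the second one coordinate at a time. All $s+1$ sets on this path have law $P'$. With probability $1/4$ the score starts below $h$ and ends at or above $h$, and it then visits $[h,h+\kappa]$. So $P'(h\le b\le h+\kappa)\ge1/(4(s+1))$, and

$$
F_\rho(h)\ge\frac{e^{\Psi(\theta)-\theta(h+\kappa)}}{4(s+1)}.
$$

Compare this with $F_\rho(h+u)\le e^{\Psi(\theta)-\theta(h+u)}$. ∎

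The next lemma quantifies the gain from selecting a nearly best proposal, when near-ties are resolved against a linear statistic $a$. Let $W^i\sim P_{\rho^{(i)}}$, $i\in R$, be finitely many independent sets with admissible parameters. Let $a\in[0,1]^s$, and let $U$ and $U_i$, $i\in R$, be further independent uniform variables on $[0,1]$. The *bin* of $W^i$ is $\lfloor b(W^i)+U\rfloor$, and its *key* is

$$
\lfloor b(W^i)+U\rfloor-\frac{a\cdot W^i+s^{-4}U_i}{2s}.
$$

The *winner* $\iota$ is the index with the largest key. It lies in the highest occupied bin. Put $x_j=P(j\in W^\iota)$.

**Lemma C.3.** *(a) $x_j\ge\min_i\rho_j^{(i)}$ for all $j$.*

*(b) Suppose that $R$ splits into two halves with the same list of parameters. Suppose also that the largest score in a half lies in $[h,h+w]$ with probability at least $0.9$, where $w\ge1$ and $h+w\le B$. Then*

$$
H(x)\le\max_iH(\rho^{(i)})-c\,(B-h-w)/w.
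$$

*Proof.* By convexity of $H$, we may condition on $U$. Let $\alpha_i=P(\iota=i)$. Let $\beta_{ij}$ be the probability that $i$ loses but would win if $j$ were added to $W^i$. Adding a missing signal raises the bin, and hence the key. Therefore

$$
x_j=\sum_i\rho_j^{(i)}(\alpha_i+\beta_{ij}),
$$

which proves (a).

For (b), let $\iota_1,\iota_2$ be the winners of the two halves. Their keys are independent with a common continuous law. Let $\mu$ be its median. Call a half *good* if its largest key is at least $\mu$ and its largest score lies in $[h,h+w]$. This has probability at least $0.4$, and the winner of a good half lies in one of at most $w+2$ bins.

Let $\mathcal E$ be the event that both halves are good, that $\iota_1$ and $\iota_2$ share a bin, and that $\iota=\iota_2$. By symmetry and the Cauchy–Schwarz inequality, $P(\mathcal E)\ge0.08/(w+2)$.

Put $\beta'_{ij}=P(\mathcal E,\ \iota_1=i,\ j\notin W^i)$. Then $\beta'_{ij}\le\beta_{ij}$. Also

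$$
\beta'_{ij}\le P(\iota_1=i,\ \text{the key of }i\text{ is at least }\mu)\le2\alpha_i,
$$

because the second half independently has all keys below $\mu$ with probability $1/2$. Jensen's inequality and $\log(1+z)\ge z/2$ on $[0,2]$ give

$$
\log x_j\ge\sum_{i:\,\alpha_i>0}\alpha_i\log\Big(\rho_j^{(i)}\big(1+\beta'_{ij}/\alpha_i\big)\Big)\ge\sum_i\alpha_i\log\rho_j^{(i)}+\frac12\sum_i\beta'_{ij}.
$$

On $\mathcal E$, the set $W^{\iota_1}$ lacks at least $(B-h-w)/\kappa$ signals. Summing over $j$ completes the proof. ∎

**Lemma C.4.** *With high probability, the following holds for all $k$ and all $T\le t\le t_{\max}$ such that the proposal vectors of iterations $T+1,\dots,t$ were admissible. The score of $S^{(k,t)}$ is within $s^{-5}$ of the largest score among $S^{(k,T)},V^{(k,T+1)},\dots,V^{(k,t)}$. If $t\ge2T$, then $S^{(k,t)}$ is one of these proposals.*

*Proof.* Call an iteration *contested* if $S\not\supseteq S_0$ and $b(V)\ge b(S)-\Delta$. Call it a *gain* if $b(V)\ge b(S)+1/2$. By Lemma C.2(a), a contested iteration is a gain with conditional probability at least $s^{-3}$. So, except with probability $Kt_{\max}e^{-s}$, no chain has $s^4$ successive contested iterations without a gain.

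Consider the difference between the largest score so far and the current score. It can increase only in a contested iteration, and then by at most $\Delta$. A gain resets it to zero if it is at most $1/2$. So it never exceeds $s^4\Delta\le s^{-5}$. The last assertion follows from part 3 of Lemma C.1. ∎

We now group the rounds into blocks. Put $\delta=s^{-10}$ and

$$
m_1=1,\qquad m_{l+1}=\max\big(m_l+1,\lfloor(1+\delta)m_l\rfloor\big),\qquad t_l=m_lT.
$$

*Block $l$* consists of the $n_l=t_{l+1}-t_l$ iterations in $(t_l,t_{l+1}]$. We have $t_{l+1}\le2t_l$, $n_l\ge\delta t_l/2$ and $n_{l+1}\le3n_l$. At most $s^{11}$ blocks start before $t_{\max}$. Write $l(i)$ for the block of iteration $i$, and put

$$
\rho_j^l=\min\big(1,\ \delta\lceil\bar r_j(t_l)/\delta\rceil+2\delta\big).
$$

Then $\rho^l\ge\bar r(t_l)$. Within block $l$, the probabilities (1) used for proposals differ from $\bar r(t_l)$ by at most $\max(\delta,1/K)=\delta$. So every chain proposes $j$ with a probability in $[\rho_j^l-5\delta,\rho_j^l]$.

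Let $x(a,t)$ be the vector $x$ of Lemma C.3 for independent sets $W^i\sim P_{\rho^{l(i)}}$, $T<i\le t$. In this definition, the realized vectors $\rho^l$ are treated as constants.

**Lemma C.5.** *With high probability, all $\bar r(t)$ with $T\le t\le t_{\max}$ are admissible, as are the proposal vectors after round one. Moreover, for $2T<t\le t_{\max}$, the vector $\hat x(t)$ is admissible and*

$$
a\cdot\hat x(t)\ge a\cdot x(a,t)-Cs^{-4}\qquad\text{for all }a\in[0,1]^s. \tag{6}
$$

*Proof.* *Fixed parameters.* Fix $t$, a deterministic sequence of admissible vectors $\rho^l$ on the grid $(\delta\mathbb Z)^s$, and $a$. Put $W^{ki}=\{j\le s:Z_{kij}\le\rho_j^{l(i)}\}$. Let $I_k$ be the set of $i\in(T,t]$ for which $b(W^{ki})$ is within $s^{-5}$ of the maximum over $i$. If this maximum is $B$, keep only the first such index.

Let $g_i$ be the largest score among the indices other than $i$. If $g_i<B$, then $g_i\le B-1$. Lemma C.2(a) gives

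$$
E|I_k|\le1+s^3\sum_iP\big(b(W^{ki})\ge g_i+1-s^{-5}\big)\le1+s^3,
$$

because the events in the sum are disjoint.

Call $k$ *stable* if $Z_{kij}\le\rho_j^{l(i)}-5\delta$ for all $i\in I_k$ and $j\in W^{ki}$. Given the sets $W^{ki}$, each of these inequalities fails with probability at most $5\delta s/c_0$. So $k$ is unstable with probability $O(s^{-5})$. Put

$$
Y_k=\mathbb 1\{k\text{ stable}\}\min_{i\in I_k}a\cdot W^{ki}.
$$

With probability at least $1-s^{-5}$ over $U$, all indices in $I_k$ lie in the highest bin. The winner's value of $a\cdot W$ then exceeds the minimum over $I_k$ by at most $s^{-4}$. Hence $EY_k\ge a\cdot x(a,t)-Cs^{-4}$.

*Union bound.* The $Y_k$ are independent, identically distributed and lie in $[0,s]$. By Hoeffding's inequality, their average falls below its mean by more than $s^{-4}$ with probability at most $\exp(-2s^{14})$. There are at most $\exp(s^{13})$ choices of $t$, the sequence $(\rho^l)$ and a grid vector $a$. Rounding $a$ to the grid changes $Y_k$ by at most $s\delta$. So, with high probability,

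$$
\frac1K\sum_kY_k\ge a\cdot x(a,t)-Cs^{-4}
$$

holds simultaneously for all $t$, all admissible grid sequences and all $a$.

*The realized parameters.* Suppose that the proposal vectors up to time $t>2T$ were admissible, and take the realized sequence $(\rho^l)$. Then $V^{(k,i)}\cap S_0\subseteq W^{ki}$, with equality if $k$ is stable and $i\in I_k$. By Lemma C.4, a stable chain has $S^{(k,t)}\cap S_0=W^{ki}$ for some $i\in I_k$. So $a\cdot S^{(k,t)}\ge Y_k$ for all $k$, and (6) holds at time $t$.

*Admissibility.* Let $\nu(t)$ be the minimum of $\bar r_j(t')$ over $j\le s$ and $T\le t'\le t$. Lemma C.1 gives $\nu(2T)\ge2c_0/s$. If $\nu(t-1)\ge1.5c_0/s$, then the proposal vectors up to time $t$ are admissible. Taking coordinate vectors for $a$ in (6) and using Lemma C.3(a), we get $\hat x_j(t)\ge\nu(t-1)-Cs^{-4}$. Hence $\nu(t)\ge\nu(t-1)-Cs^{-4}/t$. The total loss up to $t_{\max}$ is $O(s^{-7/2})$, so the induction continues to $t_{\max}$. ∎

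*Proof of Theorem 3.* Put $w=s^{1/3}$ and $v=s^{1/3}\log^4s$. We show that, on the events of Lemmas C.1, C.4 and C.5,

$$
H(\bar r(t))\le1\quad\text{for some multiple }t\le e^{2.9v}\text{ of }T. \tag{7}
$$

This suffices. The first such $t$ is a stopping time, and each of the next $s$ proposals of a chain contains $S_0$ with conditional probability at least $1/3$. Since $K(2/3)^s\to0$, all chains then cover $S_0$ with high probability.

Suppose that (7) fails. From now on, the vectors $\rho^l$ are fixed, and probabilities refer to the independent sets $W^i$ that define $x(a,t)$. Call block $l$ *late* if $t_l\ge e^{2v}$. A late block has $n_l\ge s^{20}e^v$. For late blocks, write $F_l=F_{\rho^l}$ and

$$
h_l=\max\{h:\ n_lF_l(h)\ge s\}.
$$

*Step 1: the levels $h_l$ increase.* Let $l$ be late with $t_l\le e^{2.6v}$. Except with probability $e^{-s}$, block $l$ contains a set of score at least $h_l$. The winner at any time $t\ge t_{l+1}$ then has score at least $h_l-1$. Apply (6) with $a=b/\kappa$ and average over time. This gives $b\cdot\bar r(t)\ge h_l-2$ for $t\ge s^3t_l$.

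If $h_l=B$, the winner is $S_0$ itself, and the same argument gives $H(\bar r(t))=o(1)$. This would imply (7), so $h_l<B$.

If $t_{l'}\ge s^3t_l$, then Lemma C.2(a) and (b) give

$$
F_{l'}\big(\min(B,h_l+3w)\big)\ge s^{-2-3(3w+4)}\ge e^{-v},
$$

so $h_{l'}\ge\min(B,h_l+3w)$. For $t_l\le e^{2.5v}$, the first such $l'$ has $h_{l'}<B$. We conclude that late blocks with $t_l\le e^{2.5v}$ satisfy

$$
h_l+3w<B,\qquad h_{l'}\ge h_l+3w\quad\text{whenever }s^3t_l\le t_{l'}\le t_{\max}. \tag{8}
$$

*Step 2: the winner is recent.* Fix $t\in[e^{2.1v},e^{2.5v}]$. Let $h$ be the largest $h_l$ among the late blocks completed by time $t$. For each such block, $F_l(h_l+1)<s/n_l\le e^{-v}$. Since $w\sqrt{v/s}=\log^2s$, Lemma C.2(c) gives

$$
n_lF_l(h_l+w)\le s^{-30}. \tag{9}
$$

The parameters of consecutive late blocks differ by at most $2\delta$ in each coordinate. Independent thinning therefore shows that $F_{l+1}\le2F_l$. This controls the unfinished block through its predecessor. It follows that all sets in late blocks have score below $h+w$, except with probability $s^{-18}$.

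Call a block *recent* if $t_l\ge t/s^4$. Let $R$ consist of the iterations $i\le t$ in recent blocks, after dropping at most one from each block so that every block contributes an even number. We show that the sets outside $R$ have score below $h-1$, except with probability $O(s^{-18})$. They are of three kinds.

* *Late blocks that are not recent.* By (8), these have $h_l\le h-3w$, and (9) applies.
* *Dropped iterations.* By Lemma C.2(a), each has score at least $h-1$ with probability at most $s^6F_l(h+1)\le e^{-v}$.
* *Blocks that are not late.* Let $l_0$ be the first late block. By Lemmas C.1 and C.4, the sequence $b\cdot\hat x(i)$ is within $O(\sqrt s)$ of a nondecreasing sequence. With Lemma C.2(b), this gives $b\cdot\rho^l\le h_{l_0}+O(\sqrt s)$ for $l<l_0$. By Hoeffding's inequality, the at most $2e^{2v}$ sets in these blocks all have score at most $h_{l_0}+3\kappa\sqrt{sv}$, except with probability $e^{-v}$. On the other hand, (8) gives $h\ge h_{l_0}+cwv/\log s$, and $wv/\log s=\sqrt{sv}\,\log s$.

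Split $R$ by halving each block. The block attaining $h$ is recent, so each half contains a score of at least $h$, except with probability $e^{-s/3}$. Altogether, except with probability $s^{-10}$, the largest score in each half lies in $[h,h+w]$ and the overall winner lies in $R$.

*Step 3: contraction.* Choose $a_j=c_0/(s\hat x_j(t))\le1$. Let $x'$ be the vector of marginals of the winner among $R$. By Step 2, it differs from $x(a,t)$ by at most $s^{-10}$ in each coordinate. So (6) gives

$$
H(\hat x(t))-H(x')\le\sum_j\Big(\frac{x'_j}{\hat x_j(t)}-1\Big)\le Cs^{-3}.
$$

Put $G(u)=\max\{H(\bar r(t')):u\le t'\le e^{2.5v}\}$. Since $B-h>3w$, Lemma C.3(b) gives

$$
H(x')\le G(t/s^4)-c(B-h)/w.
$$

The vector $x'$ is admissible by Lemma C.3(a), and the winner has score at least $h-1$ except with probability $s^{-10}$. Hence

$$
H(x')\le C\log s\sum_j(1-x'_j)\le C(B-h)\log s.
$$

With $\gamma=c/(w\log s)$, the last three displays yield

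$$
H(\hat x(t))\le\frac{G(t/s^4)}{1+\gamma}+Cs^{-3}.
$$

For $t'\ge e^{2v}$, the vector $\bar r(t')$ is at least $1-2s^{-3}$ times the average of $\hat x(i)$ over $t'/s^3<i\le t'$. By convexity and monotonicity of $H$,

$$
G(s^7u)\le\frac{G(u)}{1+\gamma}+Cs^{-2}\qquad\text{for }e^{2.1v}\le u\le e^{2.4v}.
$$

By admissibility, $G(e^{2.1v})\le Cs\log s$. Iterating $\lfloor0.3v/(7\log s)\rfloor$ times gives

$$
G(e^{2.4v})\le Cs\log s\cdot e^{-c\log^2s}+Cs^{-2}/\gamma=o(1).
$$

The interval $[e^{2.4v},e^{2.5v}]$ contains a multiple of $T$, so (7) holds. This contradiction completes the proof. ∎
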